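# A Generalised Linear Model with Unbounded Weights Can Have Almost Any Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The random projection bounds of Kabán (2019) use the estimate $O(\sqrt{d/N})$ for the Rademacher complexity of the model $x\mapsto f(w^Tx)$, with unconstrained $w\in\mathbb R^d$ and a bounded link $f$. The sine function shows that some condition on $f$ is needed, but it fails already in dimension one. We show that in higher dimensions almost anything can happen.

Let $D(d,\gamma)$ be superadditive in $d$, and non-increasing and left-continuous in $\gamma$. We construct a smooth, 1-Lipschitz, $[0,1]$-valued link whose fat-shattering dimension equals $D$ up to an additive $O(d\log(2d+D))$, in all dimensions and at all scales at once. In particular, the sample complexity can grow like $2^d$, the rate can be $N^{-1/d}$ up to a logarithm for all $d\ge3$, and learnability can stop at any prescribed dimension.

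The link can be made to satisfy $|tf'(t)|\le\omega(|t|)$ for any given $\omega\to\infty$. This is sharp: when $tf'(t)$ is bounded, we show that dimension one controls all dimensions, up to a nearly parametric term.

## Introduction

Kabán (2019) bounds the generalisation error of a high dimensional class by two terms: the distortion of the loss under a random projection, and the complexity of an auxiliary class on the $k$-dimensional projected inputs. For generalised linear models the auxiliary class has no norm constraints, so the second term is obtained by counting parameters. Lemma 8 of that paper, stated without proof, asserts that $\{x\mapsto f(w^Tx):w\in\mathbb R^k\}$ has Rademacher complexity at most $C\sqrt{k/N}$ whenever $f$ takes values in $[0,1]$. Its Theorem 7 applies this to all bounded Lipschitz losses.

The estimate is correct for monotone links, and hence, with a constant depending on the variation, for links of bounded variation (Anthony and Bartlett 1999, Ch. 11). This covers the usual losses. It is false for $(1+\sin t)/2$, by the textbook example of a one-parameter class with infinite VC dimension.

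One might expect the sine to represent the only obstruction. The link is a function of one variable, and the dimension enters only through a linear map. So suppose that $f$ behaves well in dimension one, or even that the model is learnable in every dimension. Must its complexity then grow linearly with the dimension, or at least polynomially?

We show that it need not. Up to an additive term of order $d$ times a logarithm, the only constraint across dimensions is superadditivity, which holds for trivial reasons (Theorem 4). The links are built for the purpose, but they can oscillate very slowly, with $|tf'(t)|$ growing as slowly as we please. Once $tf'(t)$ is bounded, dimension one is the only obstruction, up to a logarithmic factor (Theorem 10).

We also treat the dimension-free case of Kabán's Theorem 7, where the weights are bounded and the input norm has a first moment. That case is valid up to constants. Its rate $N^{-1/4}$ improves to $N^{-1/3}$, and no further (Proposition 12).

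## Framework

### Notations and Problem Setup

For a link $f:\mathbb R\to[0,1]$, let
$$\mathcal F_d=\{x\in\mathbb R^d\mapsto f(w^Tx): w\in\mathbb R^d\}.$$
The same $f$ is used for every $d$. Restricting the inputs to the unit ball would change none of the quantities below, since any scaling can be absorbed into $w$.

We write $[N]=\{1,\dots,N\}$, and $C$ denotes an absolute constant that may change from line to line. The worst-case Rademacher complexity of a class $\mathcal G$ is
$$\mathcal R_N(\mathcal G)=\sup_{z_1,\dots,z_N}E_\sigma\sup_{g\in\mathcal G}\frac1N\sum_{i=1}^N\sigma_ig(z_i),$$
where the $\sigma_i$ are independent uniform signs. The sequence $N\mathcal R_N(\mathcal G)$ is non-decreasing and subadditive.

We use the following form of Warren's theorem (Warren 1968; Goldberg and Jerrum 1995). For $m\ge p$, the number of sign vectors in $\{-,0,+\}^m$ realised by $m$ real polynomials of degree at most $\Delta\ge 1$ in $p$ variables is at most
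$$(8e\Delta m/p)^p.\tag{1}$$

### Definitions of Concepts

**Definition 1.** *Points $x_1,\dots,x_N$ are $\gamma$-shattered by $\mathcal F$ if there are levels $r_1,\dots,r_N$ such that, for every $S\subseteq[N]$, some $g\in\mathcal F$ has $g(x_i)\ge r_i+\gamma$ for $i\in S$ and $g(x_i)\le r_i-\gamma$ for $i\notin S$. The supremum of such $N$ is $\mathrm{fat}_\gamma(\mathcal F)$.*

For $[0,1]$-valued classes, all $\gamma>0$ and all $\alpha\in[0,1]$, we have
$$\mathcal R_N(\mathcal F)\ge\frac\gamma2\sqrt{\frac{\min\{\mathrm{fat}_\gamma(\mathcal F),N\}}N},\tag{2}$$
$$\mathcal R_N(\mathcal F)\le4\alpha+\frac C{\sqrt N}\int_\alpha^1\sqrt{\mathrm{fat}_{c_0s}(\mathcal F)\log(2/s)}\,ds,\tag{3}$$
where $c_0\in(0,1/2]$ is an absolute constant. Eq. (2) follows from Khintchine's inequality after repeating each point of a shattered set equally often. Eq. (3) is Dudley's inequality with the entropy bound of Mendelson and Vershynin (2003).

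**Definition 2.** *A profile is a function $D:\{1,2,\dots\}\times(0,1/2]\to\{0,1,\dots,\infty\}$ that is non-increasing and left-continuous in $\gamma$, and satisfies*
$$D(d+d',\gamma)\ge D(d,\gamma)+D(d',\gamma).$$

**Remark 3.** *For every link, $\mathrm{fat}_\gamma(\mathcal F_d)$ is non-increasing in $\gamma$ and superadditive in $d$.*

Indeed, two shattered sets can be placed in complementary coordinate subspaces. Left-continuity only fixes the values at jumps.

## Generic Construction

Our main result is an approximate converse to Remark 3.

**Theorem 4.** *Let $D$ be a profile, and let $\omega:[0,\infty)\to[0,\infty)$ tend to infinity. There is a $C^\infty$ link $f:\mathbb R\to[0,1]$, with $|f'(t)|\le1$ and $|tf'(t)|\le\omega(|t|)$ for all $t$, such that for all $d\ge1$ and $\gamma\in(0,1/2]$,*
$$D(d,\gamma)\ \le\ \mathrm{fat}_\gamma(\mathcal F_d)\ \le\ D(d,\gamma)+Cd\log\big(2d+D(d,\gamma)\big).$$
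*The constant $C$ does not depend on $D$ or $\omega$.*

It is well known that specially designed activations can defeat parameter counting. Sontag (1992) gave a network of fixed size with infinite VC dimension, and Cheng, Wang, and Wang (2026) give a recent example. Networks with many units can have VC dimension quadratic in the number of weights (Koiran and Sontag 1997). For matrix parameters, Magen and Shamir (2023) obtain exponential lower bounds by separating the values $Wx_i$ and prescribing a Lipschitz function on them. Our lower bound uses this last device.

The substance of Theorem 4 is the upper bound. The link must encode arbitrarily large shattered sets for use in high dimensions, while being of almost no use to any configuration in lower dimensions. We know of no earlier link for which the growth in $d$ is finite but superlinear, or for which learnability changes with $d$. For comparison, a theorem of Shelah reduces finiteness of the VC dimension to one variable, but its hypothesis concerns all families definable in a structure (see Laskowski 1992). Theorem 4 rules out such a reduction for the families $\mathcal F_d$ alone.

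We place bumps at the entries of generic low-rank matrices. Too many coincidences with these entries would violate a dimension count, of the kind used in matrix completion (Király, Theran, and Tomioka 2015) and in the predimension constructions of Hrushovski (1993). Genericity alone is not enough, because bumps have positive width and each width must be fixed before infinitely many other bumps are placed. Lemma 6 resolves this.

**Blocks and cells.** Enumerate all pairs of positive integers, without repetition, as $(k_m,n_m)$, $m\ge1$. *Block* $m$ has *rank* $k_m$. It has a *row* for each $S\subseteq[n_m]$, a *column* for each $i\in[n_m]$, and a *cell* for each pair $c=(S,i)$.

Attach to each row and column a vector of $k_m$ new indeterminates, $u_S$ and $v_i$ respectively, and put $z_c=u_S^Tv_i$. A finite set of cells is *free* if its polynomials $z_c$ are algebraically independent.

**Lemma 5.** *Regard a finite set of cells as the edges of a graph on rows and columns. Suppose the vertices can be ordered so that each vertex in a block of rank $k$ has at most $k$ earlier neighbours. Then the set is free.*

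*Proof.* Evaluate at a point where, in each block of rank $k$, any $k$ or fewer of the vectors are linearly independent. Suppose that a non-trivial linear combination of the gradients of the $z_c$ vanishes there. Take the last vertex incident to an edge with a non-zero coefficient. Differentiating with respect to its vector gives a linear dependence among the vectors of its earlier neighbours, which is impossible.

So the Jacobian has full row rank. The image of $(z_c)_c$ therefore has non-empty interior, and no non-zero polynomial vanishes on it. $\square$

Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. For $0\le s\le q$, let $\mathcal P_{q,s}$ be the finite set of non-zero integer polynomials in $s$ variables with
$$\deg P\le q,\qquad\|P\|_1\le(q!)^{q+1-s}.$$
These sets increase with $q$ and exhaust the non-zero integer polynomials in $s$ variables.

**Lemma 6.** *Let $q_1,q_2,\dots$ be positive integers. There are pairwise disjoint intervals $I_c=[a_c-\eta_c,a_c+\eta_c]\subset(0,\infty)$, one for each cell, with only finitely many meeting any bounded set, such that:*

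*(i) In block $m$, $a_{(S,i)}=u_S^Tv_i$ for some real vectors $u_S,v_i\in\mathbb R^{k_m}$.*

*(ii) $3/\eta_c\le\min\{1,\omega(t)/t\}$ for all $t\in I_c$.*

*(iii) Let $P\in\mathcal P_{q,s}$, and let $c_1,\dots,c_s$ be distinct cells that form a free set and lie in blocks $m$ with $q_m\ge q$. Then $P$ has no zero in $I_{c_1}\times\dots\times I_{c_s}$.*

*Proof.* We treat the blocks in order. Property (iii) is trivial for $s=0$. Suppose that it holds for cells from the blocks before $m$.

Only finitely many new instances of (iii) arise when block $m$ is added, since they all have $q\le q_m$. Fix one, and write $P=P(Y,Z)$. The variables $Z$ belong to the cells of block $m$. The $s'<s$ variables $Y$ belong to earlier cells and range over a compact box $K$. Let $P^*$ be the homogeneous part of $P$ of highest degree in $Z$, and let $E\le q$ be that degree.

Substitute the polynomials $z_c$ for $Z$, and expand in the monomials $\mu$ in the indeterminates of block $m$:
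$$P^*(Y,z(u,v))=\sum_\mu H_\mu(Y)\,\mu(u,v).\tag{4}$$
By freeness, some $H_\mu$ is non-zero.

In a product of $E$ polynomials of the form $\sum_lu_{S,l}v_{i,l}$, each monomial has coefficient at most $E!$, because the monomial determines the multiset of chosen indices $l$. Hence $\|H_\mu\|_1\le q!\,\|P\|_1$, and every non-zero $H_\mu$ belongs to $\mathcal P_{q,s'}$. By the induction hypothesis and compactness, it is bounded away from zero on $K$.

Number the indeterminates of block $m$ as $\xi_0,\xi_1,\dots$, and set $\xi_r=T^{(q_m+1)^r}$. No exponent of a $\xi_r$ in eq. (4) exceeds $q_m$, so distinct monomials become distinct powers of $T$. For large $T$ the highest power dominates uniformly on $K$, and so (4) has no zero on $K$. The resulting values $\alpha_c$ of the $z_c$ are also positive and pairwise distinct for large $T$.

Fix a $T$ that works for all the new instances. By compactness, choose $\eta>0$ so that the intervals $J_c=[\alpha_c-\eta,\alpha_c+\eta]$ are disjoint subsets of $(0,\infty)$, and each $P^*$ has no zero on its box $K\times\prod J_c$.

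Finally put $I_c=\lambda J_c$. As $\lambda\to\infty$, we have $\lambda^{-E}P(Y,\lambda Z)\to P^*(Y,Z)$ uniformly on that box, so (iii) holds for large $\lambda$. Scaling the vectors $u_S$ by $\lambda$ gives (i). Moreover $\eta_c=\lambda\eta\to\infty$, while $t/\eta_c$ stays bounded and $\omega(t)\to\infty$ uniformly on $I_c$. This gives (ii). We also take $\lambda$ so large that the new intervals lie to the right of $m$ and of all earlier intervals. $\square$

*Proof of Theorem 4.*

**Step 1: the link.** Let $d\le N$ and $M=Nd+1$, and let $A_1,\dots,A_M\subseteq[N]$ each have size $d+1$. For vectors of $d$ indeterminates $W_j$ and $X_i$, consider the polynomials
$$W_j^TX_i,\qquad j\in[M],\ i\in A_j.\tag{5}$$
There are $M(d+1)$ of them, in at most $Md+Nd<M(d+1)$ indeterminates. So they satisfy a non-zero polynomial relation with integer coefficients. Fix one relation for each choice of $N,d,A_1,\dots,A_M$.

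For each $N$ there are finitely many choices. Hence there is a non-decreasing function $Q$ such that each relation for $N$ belongs to $\mathcal P_{Q(N),M(d+1)}$. Let $b_m$ be the total number of cells in blocks $1,\dots,m$, and apply Lemma 6 with $q_m=Q(b_m)$.

Put $\gamma_m=\max\{\gamma:D(k_m,\gamma)\ge n_m\}$, or $\gamma_m=0$ if this set is empty. The maximum exists by left-continuity. Give the cell $c=(S,i)$ of block $m$ the height $h_c=2\gamma_m\mathbb 1(i\in S)$, and define
$$f(t)=\sum_ch_c\,\phi\Big(\frac{t-a_c}{\eta_c}\Big),\qquad\phi(t)=\exp\Big(\frac{-t^2}{1-t^2}\Big)\mathbb 1(|t|<1).$$
Then $f$ is smooth and $[0,1]$-valued. Since $|\phi'|\le3$, the derivative bounds follow from Lemma 6(ii).

If $1\le n\le D(d,\gamma)$, the block with $(k_m,n_m)=(d,n)$ has $\gamma_m\ge\gamma$, and
$$f(u_S^Tv_i)=2\gamma_m\mathbb 1(i\in S).\tag{6}$$
So $v_1,\dots,v_n$ are $\gamma$-shattered, which proves the lower bound.

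**Step 2: most bumps are hard to reach.** Fix $d$ and $\gamma$ with $D_0:=D(d,\gamma)<\infty$. Let $x_1,\dots,x_N\in\mathbb R^d$ be $\gamma$-shattered with levels $r_i$. We may assume $N\ge\max\{d,D_0\}$. Since $f\ge0$, we have $\theta_i:=r_i+\gamma\ge2\gamma$. The pattern
$$\pi(w)=\{i:f(w^Tx_i)\ge\theta_i\}$$
takes all $2^N$ possible values.

Blocks with $\gamma_m<\gamma$ do not affect $\pi$, and we discard them. Every remaining block has $n_m\le D(k_m,\gamma)$. Call it *early* if $b_m<N$. Otherwise call it *small* if $k_m\le d$, and *large* if $k_m>d$. The early blocks have fewer than $N$ cells in total. Small and large blocks have $q_m\ge Q(N)$.

Say that $w$ *hits* the cell $c$ if $w^Tx_i\in I_c$ for some $i$. We run a marking procedure on the small and large blocks. Initially, mark all columns of small blocks, of which there are at most $dD_0^2\le N^3$. A cell is *fresh* unless both its row and its column are marked. For a row $\rho$, let $k(\rho)$ be the rank of its block, and let $\nu_\rho(w)$ be the number of its fresh cells hit by $w$.

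While some $w$ satisfies $\sum_\rho\min\{\nu_\rho(w),k(\rho)\}\ge d+1$, perform the following round. Select $d+1$ fresh cells hit by $w$, at most $k(\rho)$ from each row $\rho$, and mark their rows and columns.

We claim that the selected cells always form a free set. No cell is selected twice. Order the vertices by the time they were first marked, breaking ties arbitrarily. A cell is fresh when selected, so its later endpoint is first marked in that same round. Thus all edges from a vertex to earlier vertices come from the round in which it was first marked. Their number is:

- at most $k(\rho)$ for a row $\rho$;
- at most $d+1\le k_m$ for a column of a large block $m$;
- zero for a column of a small block.

Lemma 5 proves the claim.

Suppose that there were $M=Nd+1$ rounds, using $w_1,\dots,w_M$. The intervals are disjoint, so the cells of round $j$ are hit through a set $A_j$ of $d+1$ distinct indices. The numbers $w_j^Tx_i$, $i\in A_j$, satisfy the relation fixed for (5). They also lie in the intervals of a free set of cells, from blocks with $q_m\ge Q(N)$. This contradicts Lemma 6(iii).

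The procedure therefore stops within $Nd$ rounds. At that point at most $2N^3$ rows and $3N^3$ columns are marked, so at most $6N^6$ cells are not fresh. Moreover,
$$\sum_\rho\min\{\nu_\rho(w),k(\rho)\}\le d\qquad\text{for every }w\in\mathbb R^d.\tag{7}$$

**Step 3: counting patterns.** Call a row $\rho$ *full* for $w$ if $\nu_\rho(w)\ge k(\rho)$. By eq. (7), the ranks of the full rows sum to at most $d$, and $w$ hits at most $d$ fresh cells outside them.

There are $2^d$ sequences of positive integers with sum at most $d$. The blocks of rank $k$ have fewer than $2^{D(k,\gamma)+1}$ rows in total. By superadditivity, the set of full rows can be chosen in at most $2^{D_0+2d}$ ways, and these rows contain at most $D_0\le N$ cells.

Fix the set of full rows. Its cells, the early cells and the non-fresh cells form a fixed set of at most $8N^6$ cells. Each $w$ with these full rows hits at most $d$ further cells.

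Now $i\in\pi(w)$ holds exactly when one of these cells, with positive height and parameters $(a,\eta,\kappa)=(a_c,\eta_c,\log h_c)$, satisfies
$$(w^Tx_i-a)^2<\eta^2\quad\text{and}\quad(w^Tx_i-a)^2\le(\kappa-\log\theta_i)\big(\eta^2-(w^Tx_i-a)^2\big).$$
Treat $w$ and the parameters of the $d$ further cells as $4d$ real variables, with $\eta=0$ for an unused cell. Then $\pi(w)$ is determined by the signs of at most $2N(8N^6+d)\le18N^7$ polynomials of degree at most three. By eq. (1),
$$2^N\le2^{D_0+2d}(300N^7)^{4d},$$
and so $N\le D_0+35d+28d\log_2N$. Using $\log_2N\le2\sqrt N$ first gives $N\le C(2d+D_0)^2$. Substituting this into the logarithm gives $N\le D_0+Cd\log(2d+D_0)$. $\square$

## Examples

We first apply Theorem 4 to three profiles. In each case the link is smooth, 1-Lipschitz and $[0,1]$-valued, and satisfies $|tf'(t)|\le\omega(|t|)$ for a prescribed $\omega\to\infty$. We then turn to two conditions that exclude this behaviour.

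### Prescribed Growth of the Sample Complexity

**Corollary 7.** *Let $V$ be a superadditive integer sequence with $V(d)\ge d\log(2d)$, such as $d^2$ or $2^d$. There is a link such that, for all $d$ and $N$,*
$$\frac14\min\Big\{1,\sqrt{\frac{V(d)}N}\Big\}\le\mathcal R_N(\mathcal F_d)\le C\sqrt{\frac{V(d)}N}.$$

So a link can have the parametric rate $N^{-1/2}$ in every dimension, with a constant that grows arbitrarily fast with the dimension.

*Proof.* Take $D(d,\gamma)=V(d)$. Since $d\log(2d+V)\le d\log(2d)+V/2$, Theorem 4 gives $V(d)\le\mathrm{fat}_\gamma(\mathcal F_d)\le CV(d)$. Apply eq. (2) with $\gamma=1/2$ and eq. (3) with $\alpha=0$. $\square$

### Learnability That Stops at a Given Dimension

**Corollary 8.** *For every $d_0\ge1$ there is a link such that, for all $N$,*
$$\mathcal R_N(\mathcal F_d)\le C\sqrt{\frac{d\log(2d)}N}\ \text{ if }d\le d_0,\qquad\mathcal R_N(\mathcal F_d)=\frac12\ \text{ if }d>d_0.$$

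No test in finitely many dimensions can therefore certify that a link is learnable in all of them. In the language of Kabán (2019), an auxiliary class of the same form can have nearly parametric complexity while the original class, with one more dimension, has no uniform convergence.

The lower bounds in Corollaries 7 and 8 apply to every learning algorithm under the absolute loss. By eq. (6) the shattering uses exactly the values 0 and 1, so the classical lower bounds for binary classification apply (Anthony and Bartlett 1999, Ch. 5).

*Proof.* Take $D=0$ for $d\le d_0$ and $D=\infty$ otherwise. The first claim follows from eq. (3). For $d>d_0$, all $0/1$ labellings of some $N$ points are realised. This gives $1/2$, the largest possible value. $\square$

### A Nonparametric Rate

**Corollary 9.** *There is a link such that, for all $d\ge3$ and $N\ge2^d$,*
$$\tfrac12N^{-1/d}\le\mathcal R_N(\mathcal F_d)\le C_d\Big(\frac{\log N}N\Big)^{1/d},$$
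*where $C_d$ depends only on $d$.*

This is the exponent of the class of all 1-Lipschitz functions on the $d$-dimensional unit ball, which arises in the analysis of nearest neighbour rules. Here it is attained with $d$ parameters.

*Proof.* The function $D(d,\gamma)=\lfloor\gamma^{-d}\rfloor$ is a profile, since $\gamma\le1/2$. As in Corollary 7, $\mathrm{fat}_\gamma(\mathcal F_d)\le C\gamma^{-d}$. Apply eq. (2) with $\gamma=N^{-1/d}$ and eq. (3) with $\alpha=(\log N/N)^{1/d}$. $\square$

### Losses That Are Lipschitz on a Logarithmic Scale

We now show that $\omega$ cannot be replaced by a constant in Theorem 4. For a loss $\ell:\mathbb R\times\mathcal Y\to[0,1]$, let $\mathcal G_d=\{(x,y)\mapsto\ell(w^Tx,y):w\in\mathbb R^d\}$.

**Theorem 10.** *Suppose that $|\ell(t,y)-\ell(t',y)|\le L|\log(t/t')|$ for all $y$ whenever $tt'>0$. Then, for all $n,d\ge1$,*
$$\mathcal R_n(\mathcal G_1)\le\mathcal R_{nd}(\mathcal G_d)\le2\mathcal R_n(\mathcal G_1)+C\sqrt{\frac{\log((2+L)nd)}n}.$$

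The hypothesis holds for $\ell(t,y)=f(t)$ when $|tf'(t)|\le L$. It also holds for the 0-1 loss, with $L=0$. Under it, uniform convergence in dimension one implies uniform convergence in every dimension. If $\mathcal R_n(\mathcal G_1)=O(n^{-1/2})$, we recover Lemma 8 of Kabán (2019) up to a factor $\sqrt{\log N}$, with a constant depending on the loss.

This goes beyond bounded variation. The link $f(t)=\frac12+\frac12\sin\log\max\{1,|t|\}$ moves between 0 and 1 infinitely often, and satisfies the hypothesis with $L=1/2$. In dimension one, order the points by $|x_i|$ and expand $\sin(\log|w|+\log|x_i|)$. Doob's maximal inequality then gives $\mathcal R_n(\mathcal F_1)\le2/\sqrt n$.

The proof replaces an arbitrary sample by one of a few samples on the coordinate axes, with small *relative* error. It uses a basis of maximal volume, as in Auerbach's lemma and the barycentric spanners of Awerbuch and Kleinberg (2008). Related pattern counts over the $p$-adic numbers, for a fixed dimension, appear in (Aschenbrenner et al. 2016).

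**Lemma 11.** *Let $x_1,\dots,x_N\in\mathbb R^d$ and $0<\epsilon\le1/2$. There is a family of at most $(440N^3d^2/\epsilon)^d$ lists $(\tilde x_1,\dots,\tilde x_N)$, each $\tilde x_i$ lying on a coordinate axis of $\mathbb R^d$, with the following property. For every $w$ there are a list in the family and a vector $\tilde w$ such that*
$$|\tilde w^T\tilde x_i-w^Tx_i|\le\epsilon|w^Tx_i|\qquad\text{for all }i.$$

*Proof.* Given $w$, put $t_i=w^Tx_i$ and $Z=\{i:t_i=0\}$. Set $\tilde x_i=0$ for $i\in Z$. From the vectors $x_i/t_i$, $i\notin Z$, choose a basis of their span with maximal volume, indexed by $B$. For $i\notin Z$, write $x_i=\sum_{j\in B}\beta_{ij}x_j$. By Cramer's rule and maximality, the coordinates of $x_i/t_i$ in the chosen basis are at most one in absolute value. That is,
$$t_i=\sum_{j\in B}\beta_{ij}t_j,\qquad|\beta_{ij}t_j|\le|t_i|.\tag{8}$$
The set $Z$ is determined by a maximal linearly independent subset of its points. So there are at most $(N+1)^{2d}$ pairs $(Z,B)$, and each pair determines the $\beta_{ij}$.

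Fix a pair and let $K=\lceil d/\epsilon\rceil$. Consider the following linear forms in $(t_j)_{j\in B}$:
$$\beta_{ij}t_j-\frac aK\beta_{il}t_l,\qquad i\notin Z,\quad j,l\in B,\quad a\in\{-K,\dots,K\}.$$
By eq. (1), they have at most $(8eNd(2K+1))^d$ sign vectors. For each $i$, the sign vector determines the first index $l$ that maximises $|\beta_{il}t_l|$. It also determines the integers $a_{ij}=\lfloor K\beta_{ij}t_j/(\beta_{il}t_l)\rfloor$.

Identify $B$ with the first $|B|$ coordinates, and put
$$\tilde x_i=\beta_{il}\Big(\sum_{j\in B}\frac{a_{ij}}K\Big)e_l,\qquad\tilde w=\sum_{j\in B}t_je_j.$$
By eq. (8), $|\tilde w^T\tilde x_i-t_i|\le(d/K)|\beta_{il}t_l|\le\epsilon|t_i|$. The list depends only on $(Z,B)$ and the sign vector. The stated count follows from $2K+1\le5d/\epsilon$. $\square$

*Proof of Theorem 10.* For a sample on the coordinate axes, the supremum over $w$ splits into a sum of $d$ one-dimensional suprema. Placing a copy of the same one-dimensional sample on each axis gives the lower bound.

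For the upper bound, take any sample of size $N=nd$ and apply Lemma 11 with $\epsilon=1/(2(1+L)n)$. Replacing $w^Tx_i$ by $\tilde w^T\tilde x_i$ preserves signs and zeros, and changes each loss by at most $2L\epsilon\le1/n$. For a list $\tau$ in the family $\mathcal T$, let
$$\Phi_\tau(\sigma)=\sup_{\tilde w}\frac1N\sum_i\sigma_i\ell(\tilde w^T\tilde x_i,y_i).$$
Suppose that $\tau$ has $N_j$ points on axis $j$, where zero vectors are assigned to the first axis. Since $m\mathcal R_m(\mathcal G_1)$ is non-decreasing and subadditive,
$$E\Phi_\tau\le\frac1N\sum_{j=1}^d\lceil N_j/n\rceil\,n\mathcal R_n(\mathcal G_1)\le2\mathcal R_n(\mathcal G_1).$$
Changing one sign changes $\Phi_\tau$ by at most $2/N$, so $\Phi_\tau-E\Phi_\tau$ is sub-Gaussian with variance proxy $1/N$. Therefore
$$\mathcal R_N(\mathcal G_d)\le\frac1n+2\mathcal R_n(\mathcal G_1)+\sqrt{\frac{2\log|\mathcal T|}N},$$
and $\log|\mathcal T|\le Cd\log((2+L)nd)$. $\square$

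### Bounded Weights and a First Moment

Theorem 7 of Kabán (2019) has two cases, according to whether $k$ is below the rank of the second moment matrix of the inputs. When it is not, the distortion term vanishes, and the bound fails for general Lipschitz losses. To see this, take $\ell(t,y)=f(t)$ from Corollary 8, with $k=d>d_0$ and the uniform distribution on $2N$ shattered points.

In the other case, let $\ell$ be $[0,1]$-valued and $L_\ell$-Lipschitz in its first argument. Restrict $\mathcal G_d$ to $\|w\|_2\le W$, and put $\Lambda=L_\ell W\,E\|x\|_2$. Apart from the confidence term, the stated bound has order $\Lambda/\sqrt k+\sqrt{k/N}$, which is at best of order $(\Lambda^2/N)^{1/4}$. A standard truncation gives the optimal order.

**Proposition 12.** *In this setting, let $\Gamma_N=E\sup_g(E[g]-\hat E[g])$, where $\hat E$ is the mean over an i.i.d. sample of size $N$. In every dimension, $\Gamma_N\le3(\Lambda^2/N)^{1/3}$. Conversely, for $1\le\Lambda\le\sqrt N$ there are a dimension, a distribution and a loss with $\Gamma_N\ge\frac14(\Lambda^2/N)^{1/3}$.*

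*Proof.* Rescale so that $L_\ell=W=1$. Put $p=(\Lambda^2/N)^{1/3}$ and $T=(\Lambda N)^{1/3}$. Inputs with $\|x\|_2>T$ contribute at most their probability, which is at most $p$ by Markov's inequality. By symmetrisation and contraction, the remaining inputs contribute at most
$$2\sqrt{E[\|x\|_2^2\mathbb 1(\|x\|_2\le T)]/N}\le2\sqrt{T\Lambda/N}=2p.$$

For the converse, take $\ell(t,y)=\min\{1,|t|\}$ and $d=\lceil2pN\rceil\le3T^2$. Let $x=0$ with probability $1-p$, and otherwise let $x=Te_j$ with $j$ uniform in $[d]$. Then $E\|x\|_2=\Lambda$. Each $Te_j$ is absent from the sample with probability at least $1/2$. Let $w$ be $d^{-1/2}$ times the sum of the corresponding $e_j$. Its empirical loss is zero, and its expected true loss is at least $p/(2\sqrt3)\ge p/4$. $\square$

## Conclusions

For generalised linear models with unconstrained weights, boundedness and smoothness of the link say almost nothing about dimensional dependence. Every superadditive profile occurs, up to an additive $O(d\log(2d+D))$, even when $|tf'(t)|$ grows arbitrarily slowly. When $tf'(t)$ is bounded, the problem reduces to dimension one.

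Two logarithmic questions remain open. We do not know whether the additive term in Theorem 4 can be reduced to $O(d)$. Nor do we know whether the factor $\sqrt{\log(nd)}$ in Theorem 10 can be removed.
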